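\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\K}{\mathbb{K}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\st}{\mathsf{t}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\Ed}{E_{\mathsf{d}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
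\DeclareMathOperator{\re}{Re}

\title[Matricial approximations of free L\'evy processes]{Matricial approximations of higher dimensional free L\'evy processes: a convergence criterion and the set of limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We cut a L\'evy process on $SO(N)$, $U(N)$ or $Sp(N)$ into a fixed number of square or rectangular blocks. For processes invariant under block-diagonal conjugation, and block sizes tending to infinity at arbitrary relative speeds, we give a necessary and sufficient condition for convergence to an amalgamated free L\'evy process, with an error bound. For the Brownian motion the error on each mean moment is $O(1/N)$ whatever the block sizes, which removes the assumption of positive ratios from the theorems of Gilliers. When the sizes tend to infinity and their ratios converge in $[0,\infty]$, we determine all the free L\'evy processes that are limits. Besides traciality, and reality in the orthogonal and symplectic cases, the only constraint is the Connes embeddability of the von Neumann algebras of their jumps. This answers a question of C\'ebron and Ulrich.
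\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper is about the blocks of a large unitary matrix, with entries in $\K=\R$, $\C$ or $\mathbb H$, that evolves by independent multiplicative increments. We ask when the non-commutative distribution of these blocks approaches that of a free L\'evy process, and which free L\'evy processes can be reached.

After Voiculescu's discovery of asymptotic freeness \cite{Voi}, Biane \cite{Bia} identified the limit of the Brownian motion on $U(N)$, and L\'evy \cite{Lev} treated the three classical series together. Ulrich \cite{Ulr} cut the Brownian motion on $U(nd)$ into $n^2$ square blocks and obtained, as $d\to\infty$, a free L\'evy process on Voiculescu's unitary dual group. Our starting point is the work of Gilliers \cite{Gil}, who proved this for the three division algebras and extended it to rectangular blocks, the limit being then free with amalgamation. His theorems concern one process, the Brownian motion, and require every block to occupy a positive proportion of the dimension. Our first result lifts both restrictions.

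\begin{theorem}
Consider L\'evy processes on $SO(N)$, $U(N)$ or $Sp(N)$, invariant under block-diagonal conjugation and cut into a fixed number of blocks whose sizes all tend to infinity, at arbitrary relative speeds. The blocks converge to an amalgamated free L\'evy process if and only if, at time zero, the derivative of their mean distribution converges and the derivative of the variance of their first moments tends to zero. For the Brownian motion, convergence holds as soon as the proportions of the blocks converge in $[0,1]$, even if some sizes stay bounded.
\end{theorem}

The precise statements, with error bounds, are Theorems \ref{thm:rate} and \ref{thm:criterion} and Corollary \ref{cor:BM}.

C\'ebron and Ulrich \cite[Introduction]{CU} asked which free L\'evy processes on the unitary dual group arise from blocks in this way. Using the model of \cite{Ceb}, they reached those obtained by compressing a single free unitary L\'evy process with free matrix units. The second part of this paper gives the full answer, for rectangular as well as square blocks. It involves von Neumann algebras built from the generator, which we call its jump algebras. They play the role of $L^\infty$ of a L\'evy measure.

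\begin{theorem}
Suppose that the number of blocks is fixed, that their sizes tend to infinity and that the ratios of these sizes converge in $[0,\infty]$. An amalgamated free L\'evy process is a limit of blocks of L\'evy processes if and only if its generator satisfies the trace identities dictated by the ratios, is real when $\K\neq\C$, and has Connes embeddable jump algebras.
\end{theorem}

This is Theorem \ref{thm:limits}. For complex square blocks it shows that every tracial Gaussian process is a limit. Combined with the negative solution of Connes' embedding problem \cite{MIP}, it also shows that for every $n\geq2$ some tracial free L\'evy process is not.

For the convergence criterion, the closest earlier result is due to Gabriel \cite{Gab}. He does not extract blocks, and characterises the convergence of invariant matricial L\'evy processes through the action of their generators on all observables indexed by partitions. Our criterion involves single traces and one additional number. Asymptotic freeness of rectangular matrices goes back to Benaych-Georges \cite{BG}, who allows one of the proportions to vanish. Along the way we prove, for the algebras of \cite{Gil}, the Schoenberg correspondence for the amalgamated free convolution, a question left open there. Without amalgamation it is due to Sch\"urmann and Vo\ss\ \cite{SV}.

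A word on the method. We use no Brauer diagrams. We estimate the effect of a single increment by integration by parts and the Poincar\'e inequality, in the tradition of \cite{PV}. The error turns out to be quadratic in the size of the increment and insensitive to the ratios of the dimensions, so it can be summed along the process. To describe the limits, we split a generator by means of a Hilbert algebra. This idea was used by Yang \cite{Yan} for additive freely infinitely divisible families. When ratios vanish, a third component appears next to the Gaussian and jump components. Our approximations have randomly rotated jumps of small rank, as in \cite{BG0,CD,Ceb}.

\subsection{Outline}
Section \ref{sec:blocks} introduces the matrices and the algebra of their blocks. Section \ref{sec:free} constructs the free L\'evy processes. Section \ref{sec:average} contains the estimate for one increment. The convergence theorems are proved in Section \ref{sec:extract}, and the limits are classified in Section \ref{sec:limits}.

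\section{L\'evy processes on unitary matrices and their blocks}\label{sec:blocks}

\subsection{The three series of groups}
We write $\UU(N,\K)$ for $SO(N)$, $U(N)$ or $Sp(N)$, and put
\[
\beta=\dim_\R\K,\qquad \gamma=2\ \text{ if }\K=\C,\qquad \gamma=1\ \text{ otherwise}.
\]
For quaternionic matrices, $\Tr$ denotes the real part of the trace. The operator norm is $\|\cdot\|$, and $\|X\|_2^2=\Tr X^*X$. The Lie algebra carries the scalar product $\frac{\beta N}{2}\re\Tr(X^*X')$. If $\xi$ runs through an orthonormal basis, the formula for the Casimir element \cite{Lev} and Bessel's inequality give
\begin{equation}\label{eq:casimir}
\sum_\xi \xi X\xi=-\frac1N\Tr X+\frac{2-\beta}{\beta N}X^*,
\qquad
\sum_\xi|\Tr(\xi X)|^2\leq\frac2N\|X\|_2^2 .
\end{equation}
Let $\partial_\xi f(W)=\frac{d}{ds}\big|_{s=0}f(e^{s\xi}W)$. The Brownian motion is the diffusion generated by $\frac12\sum_\xi\partial_\xi^2$. For $N\geq3$, the Haar measure satisfies the Poincar\'e inequality
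\begin{equation}\label{eq:poincare}
\Var f\leq C\,\E\sum_\xi|\partial_\xi f|^2
\end{equation}
with a universal constant, and so do products of such groups (see \cite[Chapter 5]{Mec}).

\subsection{The algebra of blocks}
Fix $n\geq1$ and a partition $\pi$ of $\{1,\dots,n\}$. Its classes are called \emph{colours}, and $[i]$ is the colour of $i$. Let $\A$ be the unital complex $*$-algebra generated by orthogonal projections $(p_a)_{a\in\pi}$ of sum $1$ and elements $u_{ij}=p_{[i]}u_{ij}p_{[j]}$, the matrix $u=(u_{ij})$ being subject to
\[
u^*u=uu^*=\hat1 .
\]
Here $\hat x=\diag(xp_{[1]},\dots,xp_{[n]})$ for an element $x$ commuting with the $p_a$. Let $\D$ be the span of the $p_a$. Up to complexification, $\A$ is the algebra $\mathcal{CRO}\langle\pi\rangle$ of \cite{Gil}. It is the unitary dual group $\mathcal O\langle n\rangle$ if there is one colour, and the rectangular unitary algebra $\mathcal{RO}\langle n\rangle$ if there are $n$ colours. A representation of $\A$ amounts to a Hilbert space $H=\bigoplus_aH_a$, where some summands may be zero, together with a unitary operator on $\hat H=\bigoplus_iH_{[i]}$.

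The counit is the morphism $\eps:\A\to\D$ fixing $\D$ and sending $u$ to $\hat 1$. Put $y=u-\hat1$, so that
\begin{equation}\label{eq:y}
y^*y=yy^*=-y-y^* .
\end{equation}
The entries of $y$ and their adjoints are called \emph{$y$-letters}. The ideal $\I=\ker\eps$ is spanned by the non-empty products of $y$-letters.

Let $\A_q$ be the free product of $q$ copies of $\A$ amalgamated over $\D$, with generating matrices $u^{(1)},\dots,u^{(q)}$. A \emph{word} is a product of their entries and of adjoints of entries. A $\D$-bimodule map $F:\A_q\to\D$ is written $F=\sum_aF_ap_a$, where $F_a(x)=F_a(p_axp_a)\in\C$. Convergence of such maps is pointwise. For $q=1$ we set
\[
\mm(F)=\big(F_{[i]}(u_{ij})\big)_{ij}\in M_n(\C),
\]
a matrix whose $(i,j)$ entry vanishes unless $[i]=[j]$.

\begin{definition}
A \emph{distribution} is a unital positive bimodule map $\A_q\to\D$. A \emph{generator} is a Hermitian bimodule map $L:\A\to\D$ such that $L(1)=0$ and $L(x^*x)\geq0$ for $x\in\I$.
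\end{definition}

Since $1-u_{ij}^*u_{ij}$ and $1-u_{ij}u_{ij}^*$ are sums of squares, a distribution is bounded by $1$ on words. For the same reason, if $F$ is a distribution on $\A$ or a generator, then left multiplication by a word is a contraction of $\I$ for the semi-inner product $F_a(x^*x')$. The Cauchy--Schwarz inequality and \eqref{eq:y} then give, for $y$-letters $y_1,\dots,y_m$ with $m\geq1$,
\begin{equation}\label{eq:basic}
\|F(y_1\cdots y_m)\|\leq C_m\max_{i,j}\|F(y_{ij})\| .
\end{equation}

\subsection{Extractions and invariant processes}
Let $\sd=(d_a)_{a\in\pi}$ be positive integers. Put $N=\sum_id_{[i]}$ and $d=\min_ad_a$. A matrix $V\in\UU(N,\K)$ has blocks $V_{ij}$ of size $d_{[i]}\times d_{[j]}$. We regard them as operators on $\bigoplus_a\K^{d_a}$, on which $p_a$ is the projection onto the summand of index $a$. On this space put
\[
\tr_aX=\frac1{d_a}\Tr(p_aXp_a),\qquad \Ed(X)=\sum_a\tr_a(X)\,p_a .
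\]
For a tuple $\mathsf V$ of $q$ matrices of $\UU(N,\K)$, the formula $\mu_{\mathsf V}(w)=\Ed(w(\mathsf V))$ on words defines a distribution. In the quaternionic case this is seen by embedding $\mathbb H$ in $M_2(\C)$. For a single matrix we write $\mm(V)=\mm(\mu_V)$, and we measure its distance to the identity by
\[
\alpha(V)=\|\mm(V)-I\|_2,\qquad \delta(V)=2\re\Tr\big(I-\mm(V)\big).
\]
By \eqref{eq:y}, with $Y=V-1$,
\begin{equation}\label{eq:delta}
\delta(V)=\sum_{i,j}\tr_{[i]}(Y_{ij}Y_{ij}^*)=\sum_{i,j}\tr_{[j]}(Y_{ij}^*Y_{ij}),
\qquad \alpha^2\leq\delta\leq2\sqrt n\,\alpha .
\end{equation}

A L\'evy process $U$ on $\UU(N,\K)$ starts at the identity, is stochastically continuous, and has independent stationary increments $U(s)^{-1}U(t)$. It is \emph{invariant} if $\hat WU(t)\hat W^*$ has the law of $U(t)$ for all $t$ and all $W$ in
\[
G_\sd=\prod_{a\in\pi}\UU(d_a,\K),\qquad\text{where }\hat W=\diag(W_{[1]},\dots,W_{[n]}).
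\]
This is much weaker than invariance under $\UU(N,\K)$. For instance, the blocks may be driven by correlated noises of different intensities.

In any finite-dimensional representation, the mean of $U(t)$ is a continuous matrix semigroup. The mean of a polynomial in the entries of $U(t)$ is therefore smooth in $t$, and we may define
\[
L^U=\frac{d}{dt}\Big|_{t=0}\E\,\mu_{U(t)},\qquad
\Gamma^U=\frac{d}{dt}\Big|_{t=0}\E\,\alpha(U(t))^2=\frac{d}{dt}\Big|_{t=0}\Var\mm(U(t)).
\]
The variance of a matrix is the sum of the variances of its entries. The map $L^U$ is a generator, and \eqref{eq:delta} gives $\Gamma^U\leq2n\|\mm(L^U)\|$.

\section{Higher dimensional free L\'evy processes}\label{sec:free}

We refer to \cite{Spe} for amalgamated free products, their positivity and their cumulants. For distributions $\mu,\psi$ on $\A$, let $\mu\star\psi$ be the distribution of $uv$, where $u$ and $v$ have distributions $\mu$ and $\psi$ and their entries are free over $\D$.

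We identify a \emph{free L\'evy process} with its semigroup: a continuous family of distributions $(\varphi_t)_{t\geq0}$ with $\varphi_0=\eps$ and $\varphi_s\star\varphi_t=\varphi_{s+t}$. For $\st=(t_1\leq\dots\leq t_q)$, the marginal $\varphi_\st$ is the distribution on $\A_q$ of $(v_1,v_1v_2,\dots,v_1\cdots v_q)$. Here the $v_l$ are free over $\D$, with distributions $\varphi_{t_l-t_{l-1}}$, and $t_0=0$.

\subsection{Multiplication by a small free increment}
Fix integers $q,k$ and a set $S\subset\{1,\dots,q\}$. In a word $w$ of $\A_q$ of length at most $k$, replace $u^{(l)}$ by $u^{(l)}v$ for all $l\in S$, where $v=\hat1+y$ is a new copy of $u$. Expanding, we obtain
\begin{equation}\label{eq:expand}
w+\sum x_0y_1x_1\cdots y_mx_m .
\end{equation}
In each term, $1\leq m\leq k$, the $y_l$ are $y$-letters, and the $x_l$ are possibly empty words whose lengths add up to that of $w$. For a distribution $\mu$ on $\A_q$ and a bimodule map $F$ on $\A$, set
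\[
\Phi_S(\mu,F)(w)=\sum\mu\Big(x_0\,F\big(y_1\mu(x_1)y_2\cdots\mu(x_{m-1})y_m\big)\,x_m\Big),
\]
with the same range of summation. This is a polynomial in the \emph{moment vector} $z=(\mu_a(w))_{a\in\pi,\,|w|\leq k}$, which lies in the closed unit polydisc. Its coefficients are linear in $F|_\I$.

Let $\mu\star_S\psi$ be the distribution of the modified tuple when $v$ has distribution $\psi$ and is free from the $u^{(l)}$ over $\D$.

\begin{lemma}\label{lem:freestep}
Let $\alpha=\|\mm(\psi)-I\|$. On words of length at most $k$, and uniformly in $\mu$ and $\psi$,
\[
\mu\star_S\psi=\mu+\Phi_S(\mu,\psi)+O(\alpha^2).
\]
\end{lemma}

\begin{proof}
Apply the moment-cumulant formula to a term of \eqref{eq:expand}. Mixed cumulants vanish. By \eqref{eq:basic}, a cumulant of $y$-letters is $O(\alpha)$ and differs from the corresponding moment by $O(\alpha^2)$. The partitions in which the $y_l$ occupy several blocks therefore contribute $O(\alpha^2)$. In the other non-crossing partitions, $x_1,\dots,x_{m-1}$ are singletons, while $x_0$ and $x_m$ are either paired or singletons. These two partitions add up to the corresponding term of $\Phi_S$, up to $O(\alpha^2)$.
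\end{proof}

\subsection{The Schoenberg correspondence}
Let $a$ be a colour and $\varrho$ a representation of $\A$ on $H$. An \emph{$a$-cocycle} is a linear map $\eta:\A\to H$ that vanishes on $\D$ and satisfies
\[
\eta(xx')=\varrho(x)\eta(x')+\eta(x)\eps_a(x').
\]
The next lemma adapts to $\A$ the usual discretisation of a Sch\"urmann triple \cite{Sch,AP}. Scalar products are linear on the right.

\begin{lemma}\label{lem:dilation}
Let $\eta$ be an $a$-cocycle and $R$ a skew-Hermitian matrix indexed by $a$. There exist representations $\varrho_h$ on $\C\oplus H$, equal to $\eps_a\oplus\varrho$ on $\D$, and a Hermitian linear form $F$ such that, for every $x\in\A$, as $h\downarrow0$,
\begin{equation}\label{eq:dilation}
\varrho_h(x)=
\begin{pmatrix}\eps_a(x)+hF(x)&\sqrt h\,\eta(x^*)^*\\ \sqrt h\,\eta(x)&\varrho(x)\end{pmatrix}
+\begin{pmatrix}O(h^2)&O(h^{3/2})\\O(h^{3/2})&O(h)\end{pmatrix}.
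\end{equation}
Moreover $F(x^*x')=\langle\eta(x),\eta(x')\rangle$ for $x,x'\in\I$, and the skew-Hermitian part of $(F(u_{ij}))_{i,j\in a}$ is $R$.
\end{lemma}

\begin{proof}
The vector $\eta(u_{ij})$ lies in $H_{[i]}$ and vanishes unless $j\in a$. These vectors form an operator $X:\C^a\to\hat H$. Let $Z=\varrho(u)$. Applying $\eta$ to $u^*u=\hat1$ gives $\eta(u_{ji}^*)=-(Z^*X)_{ij}$ for $j\in a$. Define a unitary operator on $\C^a\oplus\hat H$ by
\[
\varrho_h(u)=\exp\begin{pmatrix}hR&-\sqrt h\,X^*\\ \sqrt h\,X&0\end{pmatrix}\begin{pmatrix}1&0\\0&Z\end{pmatrix}.
\]
Expanding the exponential gives \eqref{eq:dilation} for $x=u_{ij}$, with $(F(u_{ij}))_{i,j\in a}=R-\frac12X^*X$. By the cocycle identity, the set of elements having an expansion \eqref{eq:dilation} is stable under products and adjoints. It is therefore all of $\A$. Multiplying two expansions gives the formula for $F(x^*x')$.
\end{proof}

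By \eqref{eq:y}, a Hermitian bimodule map $F$ that vanishes on $\D$ is determined, continuously, by its restriction to $\I^2$ and by the skew-Hermitian part of $\mm(F)$. We call this part the \emph{drift} of $F$.

\begin{proposition}\label{prop:schoenberg}
Differentiation at $t=0$ is a bijection from free L\'evy processes onto generators. Write $\varphi^L$ for the process with generator $L$.
\begin{enumerate}
\item If $\psi_j$ are distributions, $h_j\downarrow0$ and $(\psi_j-\eps)/h_j\to L$, then $\psi_j^{\star\lfloor t/h_j\rfloor}\to\varphi^L_t$.
\item The marginal $\varphi^L_\st$ depends continuously on $L$, locally uniformly in $\st$.
\end{enumerate}
\end{proposition}

\begin{proof}
Start with $\psi_j$ as in (1). By Lemma \ref{lem:freestep}, the moment vectors of the powers of $\psi_j$ form an Euler scheme, with local error $o(h_j)$, for the equation $\dot z=\Phi_{\{1\}}(z,L)$. The scheme stays in the unit polydisc, where the vector field is Lipschitz. It therefore converges to the unique solution, locally uniformly in time. Positivity and the semigroup law pass to the limit. We obtain a free L\'evy process $\varphi^L$ that depends only on $L$ and has derivative $L$ at $0$.

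Now let $L$ be any generator. For a colour $a$, let $H$ be the Hilbert space obtained from $\I p_a$ and the form $L_a(x^*x')$. Let $\varrho$ be left multiplication and $\eta(x)=(x-\eps(x))p_a$. If $R$ is the block of index $a$ of the drift of $L$, then $F=L_a$ in Lemma \ref{lem:dilation}. The upper left corners of the $\varrho_h$, one for each colour, form a distribution equal to $\eps+hL+O(h^2)$. So $\varphi^L$ exists.

Conversely, let $\varphi$ be a free L\'evy process. Then $\mm(\varphi_t)$ is a continuous matrix semigroup, hence equal to $I+O(t)$. By \eqref{eq:basic}, $(\varphi_h-\eps)/h$ converges to a generator $L$ along some sequence $h_j\downarrow0$. The first paragraph gives $\varphi=\varphi^L$.

Finally, let $\bar z(s)$ be the moment vector of $\varphi^L_{\st\wedge s}$, where $\st\wedge s=(\min(t_l,s))_l$. Suppose that $(s,s+h)$ contains no $t_l$, and let $S=\{l:t_l>s\}$. Then $\varphi^L_{\st\wedge(s+h)}=\varphi^L_{\st\wedge s}\star_S\varphi^L_h$, so
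\begin{equation}\label{eq:freeODE}
\bar z(s+h)=\bar z(s)+h\,\Phi_S(\bar z(s),L)+O(h^2).
\end{equation}
Gronwall's lemma gives (2).
\end{proof}

\section{Averages over the block-diagonal group}\label{sec:average}

We now prove a matricial counterpart of Lemma \ref{lem:freestep}. Assume $d\geq3$. Fix $V\in\UU(N,\K)$, write $\alpha=\alpha(V)$ and $\delta=\delta(V)$, and let $W$ be Haar distributed on $G_\sd$. A \emph{monomial of degree $m\geq1$} is a product
\[
P=A_0Y_1A_1\cdots Y_mA_m ,
\]
where the $A_l$ are deterministic contractions of $\bigoplus_a\K^{d_a}$ and the $Y_l$ are $y$-letters evaluated at $\hat WV\hat W^*$.

\begin{proposition}\label{prop:key}
There is a constant $C$, depending only on $n$ and $m$, such that
\begin{gather}
\E\|\Ed(P)\|^2\leq C(\alpha^2+\delta d^{-2}),\label{eq:key1}\\
\Big\|\E\,\Ed(P)-\Ed\Big(A_0\,\Ed\big(Y_1\Ed(A_1)Y_2\cdots\Ed(A_{m-1})Y_m\big)A_m\Big)\Big\|\leq C(\alpha^2+\delta d^{-\gamma}).\label{eq:key2}
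\end{gather}
The second term on the left of \eqref{eq:key2} does not depend on $W$.
\end{proposition}

\begin{proof}
The matrix $W$ commutes with the $p_a$. For deterministic $X$ we have $\Ed(WXW^*)=\Ed(X)$, which proves the last assertion, and $\E[WXW^*]=\Ed(X)$. Since $PP^*\leq CA_0Y_1Y_1^*A_0^*$, and similarly for $P^*P$, equation \eqref{eq:delta} gives, for every colour $c$,
\begin{equation}\label{eq:PP}
\E\tr_c(PP^*)+\E\tr_c(P^*P)\leq C\delta .
\end{equation}
A monomial of degree at least two is a product of two monomials. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:deg2}
\E|\tr_cP|\leq C\delta\qquad(m\geq2).
\end{equation}
If $m=1$, then $|\E\tr_cP|\leq\alpha$. In all cases $|\E\tr_cP|\leq C\alpha$.

Let $\xi$ run through the union of orthonormal bases of the Lie algebras of the factors of $G_\sd$. We have $\partial_\xi Y_l=\xi Y_l-Y_l\xi$. Hence $\partial_\xi\tr_cP$ is a sum of $2m$ terms $\pm\tr_c(P'\xi P'')$, where $P=P'P''$ and at least one of $P'$, $P''$ is a monomial. By \eqref{eq:casimir},
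\[
\sum_\xi|\tr_c(P'\xi P'')|^2\leq\frac{2}{d\,d_c^2}\|P''p_cP'\|_2^2
\leq\frac{C}{d\,d_c}\min\big(\tr_c(P'P'^*),\,\tr_c(P''^*P'')\big).
\]
It follows from \eqref{eq:poincare} and \eqref{eq:PP} that $\Var\tr_cP\leq C\delta d^{-2}$. This proves \eqref{eq:key1}.

For \eqref{eq:key2}, put $B_l=Y_1\Ed(A_1)\cdots\Ed(A_{l-1})Y_l$. It is the conjugate by $W$ of a deterministic matrix. We have
\[
P=A_0B_mA_m+\sum_{l=1}^{m-1}A_0B_l\big(A_l-\Ed(A_l)\big)Y_{l+1}A_{l+1}\cdots Y_mA_m ,
\]
and the mean of $\Ed(A_0B_mA_m)$ is the second term in \eqref{eq:key2}. It remains to bound $\E\tr_c(A_0BAQ)$, where $B=B_l$, $\|A\|\leq2$, $\Ed(A)=0$ and $Q=Y_{l+1}A_{l+1}\cdots Y_mA_m$. Invariance of the Haar measure gives $\sum_\xi\E\,\partial_\xi\tr_c(A_0B\xi AQ)=0$, that is,
\begin{equation}\label{eq:IPP}
\sum_\xi\E\tr_c(A_0B\xi^2AQ)=\sum_\xi\E\tr_c(A_0\xi B\xi AQ)+\sum_{Q=Q'Q''}\pm\sum_\xi\E\tr_c(A_0B\xi AQ'\xi Q'').
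\end{equation}
Here $Q$ is cut just before or just after one of its letters $Y$. By \eqref{eq:casimir},
\[
\sum_\xi\xi X\xi=-\Ed(X)+\frac{2-\beta}{\beta}\sum_b\frac1{d_b}\,p_bX^*p_b .
\]
The last sum is absent if $\K=\C$. Otherwise it contributes $O(\delta/d)$ to \eqref{eq:IPP}, by \eqref{eq:deg2}. Up to this error, $\E\tr_c(A_0BAQ)$ is thus a signed sum of the terms
\[
\E\big[\tr_b(B)\tr_c(A_0p_bAQ)\big],\qquad
\E\big[\tr_b(AQ')\tr_c(A_0Bp_bQ'')\big].
\]
Those with $Q'$ empty vanish, because $\Ed(A)=0$. In each of the others, both factors are traces of monomials, up to a factor $2$. The Cauchy--Schwarz inequality and \eqref{eq:key1} bound them by $C(\alpha^2+\delta d^{-2})$.
\end{proof}

\section{Square and rectangular extractions of a unitary L\'evy process}\label{sec:extract}

We write $U(\st)=(U(t_1),\dots,U(t_q))$. The first theorem compares, in fixed dimension, a L\'evy process with the free L\'evy process that has the same generator.

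\begin{theorem}\label{thm:rate}
Let $U$ be an invariant L\'evy process on $\UU(N,\K)$, let $L=L^U$, and suppose that $\|\mm(L)\|\leq\Lambda$ and $d\geq3$. For every word $w$ of $\A_q$ of length at most $k$, and all times $t_1\leq\dots\leq t_q\leq T$,
\begin{align*}
\big\|\E\mu_{U(\st)}(w)-\varphi^L_\st(w)\big\|&\leq C(\Gamma^U+d^{-\gamma}),\\
\E\big\|\mu_{U(\st)}(w)-\varphi^L_\st(w)\big\|^2&\leq C(\Gamma^U+d^{-2}),
\end{align*}
where $C$ depends only on $n,q,k,T,\Lambda$. If $U$ is the Brownian motion, both quantities are at most $C/N$ for all block sizes $d_a\geq1$, with $C$ depending only on $n,q,k,T$.
\end{theorem}

From now on, when $N\to\infty$, it runs through an infinite set of integers and $\sd$ depends on $N$, while $n$ and $\pi$ stay fixed.

\begin{theorem}\label{thm:criterion}
Suppose that $d\to\infty$. Let $U_N$ be invariant L\'evy processes on $\UU(N,\K)$ and let $L$ be a generator. The following are equivalent.
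\begin{enumerate}
\item[(a)] $\E\mu_{U_N(\st)}\to\varphi^L_\st$ for all $\st$.
\item[(b)] For every word $w$, $\mu_{U_N(\st)}(w)\to\varphi^L_\st(w)$ in $L^2$, locally uniformly in $\st$.
\item[(c)] $L^{U_N}\to L$ and $\Gamma^{U_N}\to0$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:BM}
Let $U_N$ be the Brownian motion, and assume only that $d_a/N\to r_a\in[0,1]$ for every colour $a$. Then (a) and (b) hold for the generator determined by
\[
L(y_{ij})=-\tfrac12\delta_{ij}p_{[i]},\qquad
L(y_{ij}y_{kl})=-\delta_{il}\delta_{jk}\,r_{[j]}\,p_{[i]},\qquad L(\I^3)=0 .
\]
\end{corollary}

The square and rectangular convergence theorems of \cite{Gil} correspond to the case of Corollary \ref{cor:BM} in which all the $r_a$ are positive.

\subsection{The estimates for an invariant process}
Let $z(s)$ be the moment vector of $\mu_{U(\st\wedge s)}$, and $\bar z(s)$ that of $\varphi^L_{\st\wedge s}$. Take an interval $(s,s+h)$ containing no $t_l$. Put $S=\{l:t_l>s\}$ and $\Phi=\Phi_S(\cdot,L)$. By \eqref{eq:basic}, $\Phi$ and its first two derivatives are bounded by $C$ on the unit polydisc.

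The increment $V=U(s)^{-1}U(s+h)$ is independent of the past $\mathcal F_s$, and has the same law as $\hat WV\hat W^*$ for an independent Haar element $W$ of $G_\sd$. Moreover,
\[
\E\mu_V=\eps+hL+O(h^2),\qquad \E\,\alpha(V)^2=h\Gamma^U+O(h^2),\qquad \E\,\delta(V)\leq2n\Lambda h+O(h^2).
\]
By \eqref{eq:expand}, each coordinate of $z(s+h)-z(s)$ is a sum of traces of monomials, with $A_l=x_l(U(\st\wedge s))$. Apply Proposition \ref{prop:key} conditionally on $\mathcal F_s$ and $V$, then average over $V$. As $\Phi_S$ is linear in its second argument, we get
\begin{equation}\label{eq:step}
\begin{split}
\big|\E[z(s+h)-z(s)\mid\mathcal F_s]-h\Phi(z(s))\big|&\leq Ch\,e_1+o(h),\\
\E\big[|z(s+h)-z(s)|^2\mid\mathcal F_s\big]&\leq Ch\,e_2+o(h),
\end{split}
\end{equation}
with $e_1=\Gamma^U+d^{-\gamma}$ and $e_2=\Gamma^U+d^{-2}$. The terms $o(h)$ may depend on $U$, but they are deterministic and uniform in $s$.

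Let $g(s)=\E|z(s)-\bar z(s)|^2$ and $f(s)=|\E z(s)-\bar z(s)|$. Compare \eqref{eq:step} with \eqref{eq:freeODE}. Expanding the square for $g$, and expanding $\Phi$ to second order at $\bar z(s)$ for $f$, we find
\begin{align*}
g(s+h)&\leq(1+Ch)g(s)+Ch(e_1^2+e_2)+o(h),\\
f(s+h)&\leq(1+Ch)f(s)+Ch\big(g(s)+e_1\big)+o(h).
\end{align*}
Both functions vanish at $0$. Iterate along subdivisions of $[0,t_q]$ that contain the $t_l$, and let the mesh tend to zero. This gives
\[
g\leq C(e_1^2+e_2),\qquad f\leq C(e_1+e_1^2+e_2).
\]
Since $\Gamma^U\leq2n\Lambda$, these are the two general bounds of Theorem \ref{thm:rate}.

\subsection{The Brownian motion with arbitrary blocks}
It suffices to prove \eqref{eq:step} with $e_1=e_2=1/N$. For a polynomial function $\chi$ on the group,
\[
\E\chi(V)=\chi(1)+\frac h2\sum_\xi\partial_\xi^2\chi(1)+O(h^2),
\]
where $\xi$ now runs through an orthonormal basis of the Lie algebra of $\UU(N,\K)$. Take a monomial, with letters evaluated at $V$, and compare the means of the two terms on the left of \eqref{eq:key2}. In degree one they are equal, since $\E V$ is scalar. In degree at least three both are $O(h^2)$. In degree two,
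\[
\E[Y_1AY_2]=\pm h\sum_\xi\xi_{ij}A\xi_{kl}+O(h^2),
\]
where the sign and the block indices depend only on the two letters. By \eqref{eq:casimir}, for a contraction $A$,
\begin{equation}\label{eq:BM}
\Big\|\sum_\xi\xi_{ij}A\xi_{kl}+\delta_{il}\delta_{jk}\frac{d_{[j]}}N\tr_{[j]}(A)\,p_{[i]}\Big\|\leq\frac1N .
\end{equation}
The explicit term lies in $\D$ and does not change if $A$ is replaced by $\Ed(A)$. This proves the first line of \eqref{eq:step}. Only the monomials of degree one contribute to the second line at order $h$, and \eqref{eq:casimir} gives
\[
\sum_\xi|\tr_c(A_0\xi_{ij}A_1)|^2\leq\frac{2}{Nd_c^2}\|A_1p_cA_0\|_2^2\leq\frac2N .
\]
This completes the proof of Theorem \ref{thm:rate}.

The same computation shows that $L^{U_N}$ vanishes on $\I^3$. By \eqref{eq:casimir}, \eqref{eq:y} and \eqref{eq:BM}, it converges to the generator of Corollary \ref{cor:BM}. The corollary follows from Proposition \ref{prop:schoenberg}(2). \qed

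\subsection{Proof of the criterion}
Theorem \ref{thm:rate} and Proposition \ref{prop:schoenberg}(2) show that (c) implies (b), and (b) implies (a). Assume (a), and put $\ell_N=\mm(L^{U_N})$. By invariance, $\E\,U_N(t)_{ij}=\E[\mm(U_N(t))_{ij}]\,p_{[i]}$. Hence $\E\,\mm(U_N(t))=e^{t\ell_N}$. These contractions converge to $e^{t\mm(L)}$. By dominated convergence,
\[
(1-\ell_N)^{-1}=\int_0^\infty e^{-t}e^{t\ell_N}\,dt\longrightarrow(1-\mm(L))^{-1}.
\]
So $\ell_N$ converges.

Next we show that $\Var\mm(U_N(1))\to0$. Let $i,j$ have the same colour $a$. Let $X$ and $X'$ be the $(i,j)$ blocks of the increments over $[0,1]$ and $[1,2]$, minus their mean. They are independent and identically distributed $d_a\times d_a$ matrices, of norm at most $2$, and invariant under conjugation by $\UU(d_a,\K)$. Recall that uniformly bounded deterministic matrices become asymptotically free when one of them is conjugated by a Haar element of $\UU(d_a,\K)$ \cite{Voi,CS,Lev}. By passing to subsequences, the error in a given moment is uniform over matrices of norm at most $2$. Put $v=\E|\tr_aX|^2$ and $s=\E\tr_a(XX^*)\geq v$. The formula for an alternating free moment of order four gives
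\[
\E\tr_a(XX'X^*X'^*)=2sv-v^2+o(1)\geq v^2+o(1).
\]
The left side tends to zero, since the limiting increments are free over $\D$. Thus $v\to0$.

Now write $U_N(t)=V_1\cdots V_m$, with increments of duration $h=t/m$. Then
\[
\E[\mm(U_N(t))\mid V_l]=e^{(l-1)h\ell_N}\,\mm(V_l)\,e^{(m-l)h\ell_N}.
\]
After centring, these are the projections of $\mm(U_N(t))$ onto mutually orthogonal subspaces of $L^2$. Therefore $\Var\mm(U_N(t))\geq m\,e^{-2t\|\ell_N\|}\Var\mm(V_1)$. Letting $m\to\infty$,
\begin{equation}\label{eq:lower}
\Var\mm(U_N(t))\geq t\,e^{-2t\|\ell_N\|}\,\Gamma^{U_N}.
\end{equation}
It follows that $\Gamma^{U_N}\to0$. By \eqref{eq:basic}, the sequence $L^{U_N}$ is relatively compact. If $L'$ is a limit point, the implication from (c) to (a) gives $\varphi^{L'}=\varphi^L$, so $L'=L$. This proves Theorem \ref{thm:criterion}. \qed

\begin{remark}
By \eqref{eq:lower}, the order in $\Gamma^U$ of the second bound of Theorem \ref{thm:rate} is optimal. Invariance cannot be dropped from Theorem \ref{thm:criterion}. Indeed, take $n=1$ and a diagonal matrix of independent Brownian motions on the circle. It satisfies (c), but its increments commute and are not asymptotically free.
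\end{remark}

\section{The free L\'evy processes that have a matricial approximation}\label{sec:limits}

In this section we assume that
\begin{equation}\label{eq:regime}
d\to\infty,\qquad d_b/d_a\to\rho_{ab}\in[0,\infty]\quad\text{for all colours }a,b .
\end{equation}
The second condition always holds along a subsequence.

\begin{definition}
A bimodule map $F:\A\to\D$ is \emph{real} if the $F_a$ are real on words. It is \emph{balanced} if
\[
F_a(xx')=\rho_{ab}F_b(x'x)\qquad\text{whenever }x\in p_a\A p_b,\ x'\in p_b\A p_a\text{ and }\rho_{ab}<\infty .
\]
For a generator $L$, consider the Hilbert space obtained from $p_a\I p_a$ and the form $L_a(x^*x')$. The \emph{jump algebra} $\mathcal M_a(L)$ is the von Neumann algebra generated by the left action of $p_a\A p_a$ on this space.
\end{definition}

We shall see that the jump algebras of a balanced generator are semifinite. A semifinite von Neumann algebra with separable predual is called \emph{embeddable} if each of its non-zero corners of finite trace embeds in a tracial ultraproduct of matrix algebras, preserving the normalised trace. By Kirchberg's theorem this is equivalent to the QWEP property, and does not depend on the trace. It is stable under taking corners, direct sums and tensor products with $B(\ell^2)$; see \cite{Kir} and \cite[Sections 4 and 6]{Oza}. In particular:
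\begin{itemize}
\item[(E)] If the central supports of projections $e_i\in M$ have supremum $1$, then $M$ is embeddable if and only if all the $e_iMe_i$ are.
\end{itemize}

\begin{theorem}\label{thm:limits}
Assume \eqref{eq:regime}, and let $L$ be a generator. The following are equivalent.
\begin{enumerate}
\item[(a)] There are invariant L\'evy processes on $\UU(N,\K)$ whose blocks converge to $\varphi^L$, in the sense of Theorem \ref{thm:criterion}.
\item[(b)] For each $t>0$ there are random matrices $V_N\in\UU(N,\K)$, of arbitrary law, such that $\E\mu_{V_N}\to\varphi^L_t$.
\item[(c)] $L$ is balanced, it is real if $\K\neq\C$, and all the algebras $\mathcal M_a(L)$ are embeddable.
\end{enumerate}
In (a), the processes may be chosen compound Poisson.
\end{theorem}

Clearly (a) implies (b). The other two implications rest on a L\'evy--Khintchine decomposition.

\subsection{Decomposition of a balanced generator}
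A \emph{level} is an equivalence class of colours for the relation $0<\rho_{ab}<\infty$. Fix a level $\lambda$ and a colour $a_\lambda\in\lambda$. A colour $b\notin\lambda$ is \emph{below} $\lambda$ if $\rho_{a_\lambda b}=0$, and \emph{above} $\lambda$ otherwise. A representation is \emph{admissible} for $\lambda$ if it kills $p_b$ for all $b$ below $\lambda$. For a balanced generator $L$, put
\[
\theta_a=\rho_{a_\lambda a}\ \ (a\in\lambda),\qquad p=\sum_{a\in\lambda}p_a,\qquad
\omega=\sum_{a\in\lambda}\theta_aL_a,\qquad \B=p\I p .
\]
Let $H$ be the Hilbert space obtained from $\I p$ and the form $\omega(x^*x')$. We use the same letter for an element of $\I p$ and its class in $H$. Let $\varrho$ be left multiplication. The right multiplications by the $p_a$, $a\in\lambda$, are orthogonal projections of sum $1$ that commute with $\varrho$.

Balance has two consequences. First, $\omega(x^*p_bx)=0$ for $b$ below $\lambda$, so $\varrho$ is admissible. Second, $\omega$ is tracial on $p\A p$. Hence $z\mapsto z^*$ extends to an antiunitary involution $J$ of $pH$, the closure of $\B$.

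\begin{proposition}\label{prop:LK}
There is a decomposition $H=H_0\oplus H_1\oplus H_2$, whose projections $P_0,P_1,P_2$ commute with $\varrho$ and with right multiplication by the $p_a$, with the following properties.
\begin{enumerate}
\item[(0)] $H_0$ is a finite-dimensional $J$-stable subspace of $pH$, on which $\varrho(\I)$ vanishes.
\item[(1)] $\varrho(p)$ vanishes on $H_1$.
\item[(2)] Let $\sigma=\varrho|_{H_2}$. The algebra $M=\sigma(\A)''$ has a normal faithful semifinite trace $\nu$ such that $\sigma(\I p)\subset L^2(M,\nu)$ and
\[
\langle P_2x,P_2x'\rangle=\nu\big(\sigma(x^*x')\big)\qquad(x,x'\in\I p).
\]
Moreover $\B^2\subset H_2$, and $\sigma(\B)$ is weakly dense in $\sigma(p)M\sigma(p)$.
\end{enumerate}
For $a\in\lambda$, the algebra $\mathcal M_a(L)$ is isomorphic to $\sigma(p_a)M\sigma(p_a)$ or to $\C\oplus\sigma(p_a)M\sigma(p_a)$.
\end{proposition}

The space $H_0$ carries the Gaussian part and $H_2$ the jumps. The space $H_1$ can be non-zero only if some colour lies above $\lambda$.

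\begin{proof}
Let $H_2$ be the closed span of $\A\B^2$, so that $pH_2$ is the closure of $\B^2$. Put
\[
H_0=pH\ominus pH_2,\qquad H_1=(1-p)H\ominus(1-p)H_2 .
\]
All three spaces are stable under left and right multiplication by the $p_a$, and $H_0$ is stable under $J$. Let $\zeta\in H_0$. For $z,z'\in\B$ we have $\langle\varrho(z)\zeta,z'\rangle=\langle\zeta,z^*z'\rangle=0$, so $\varrho(\B)\zeta=0$. For $x\in\I$ we then get $\|\varrho(x)\zeta\|^2=\langle\zeta,\varrho(px^*xp)\zeta\rangle=0$. Thus $H_0$ is stable under $\varrho$. So is $H_2$, and hence so is $H_1$. As $P_0$ vanishes on $\I^2p$, the space $H_0$ has finite dimension. This proves (0) and (1).

On $pH$, the projection $P_2$ commutes with $J$ and with left multiplications by $\B$. It therefore commutes with the right multiplications $J\varrho(z^*)J$. Consequently $(P_2z)(P_2z')=zz'$ is a well-defined product on $P_2\B$. With the involution $J$, it makes $P_2\B$ a Hilbert algebra whose completion is $pH_2$. We use the standard theory of Hilbert algebras \cite[Part I, Chapters 5 and 6]{Dix}. The left multiplications are weakly dense in a von Neumann algebra $\mathcal N$, which is the commutant of the right multiplications. This algebra has a normal faithful semifinite trace $\nu$ for which $P_2z\mapsto\sigma(z)$ extends to a unitary from $pH_2$ onto $L^2(\mathcal N,\nu)$.

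Since $\sigma(p\A p)$ commutes with the right multiplications, $\mathcal N=\sigma(p)M\sigma(p)$. By definition of $H_2$, the projection $\sigma(p)$ has central support $1$ in $M$. Hence $\nu$ extends uniquely to a normal faithful semifinite trace on $M$. For $x,x'\in\A$ and $z,z'\in\B$,
\[
\langle\sigma(x)P_2z,\sigma(x')P_2z'\rangle=\langle P_2z,P_2(px^*x'z')\rangle=\nu\big(\sigma(z^*x^*x'z')\big).
\]
So $\sigma(x)P_2z\mapsto\sigma(xz)$ extends to an isometry $\iota:H_2\to L^2(M,\nu)$ that intertwines the left actions of $\A$.

Let $x\in\I p$. For $x'\in\A$ we have $px'x\in\B$, and so
\[
\sigma(px')\,\iota(P_2x)=\iota\big(P_2(px'x)\big)=\sigma(px')\sigma(x).
\]
The left support of the $\nu$-measurable operator $\iota(P_2x)-\sigma(x)$ is thus annihilated by $\sigma(p)M$. It is zero because $\sigma(p)$ has central support $1$. Hence $\iota(P_2x)=\sigma(x)$, which proves (2).

Finally, $\mathcal M_a(L)$ acts on $p_aHp_a=p_aH_0p_a\oplus p_aH_2p_a$. On the first summand, $p_a\A p_a$ acts by the character $\eps_a$. The second is $L^2(\sigma(p_a)M\sigma(p_a))$, and $\sigma(p_a\I p_a)$ is weakly dense in this corner. The last assertion follows.
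\end{proof}

\subsection{Construction of the approximations}
Let $\mathcal Q_\lambda$ be the closed convex cone of sesquilinear forms on $\I p$ generated by the forms $\Tr\sigma(x^*x')$, where $\sigma$ runs through the admissible representations on finite-dimensional complex spaces.

\begin{lemma}\label{lem:cut}
Let $(M,\nu)$ be an embeddable semifinite algebra, and $\sigma:\A\to M$ an admissible representation with $\sigma(\I p)\subset L^2(M,\nu)$. Then the form $\nu(\sigma(x^*x'))$ belongs to $\mathcal Q_\lambda$.
\end{lemma}

\begin{proof}
We omit $\sigma$ in front of elements of $\D$. Write $\sigma(u)=e^{iB}$, where $B$ is a self-adjoint element of $\hat1M_n(M)\hat1$ with spectrum in $[-\pi,\pi]$.

Suppose first that $\nu$ is finite, and embed $M$ in an ultraproduct of matrix algebras. Lift $(p_b)$ to partitions of unity, lifting the zero projections to zero. Lift $B$ to bounded self-adjoint matrices, compress them by the lifts of $\hat1$, and exponentiate. We obtain admissible finite-dimensional representations whose normalised traces converge to $\nu\circ\sigma/\nu(1)$ along the ultrafilter. The lemma follows in this case.

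In general, choose projections $e_j\uparrow1$ of finite trace that commute with $\D$. Let $B_j=\hat e_jB\hat e_j$, and let $\sigma_j$ be the representation equal to $\sigma$ on $\D$ with $\sigma_j(u)=e^{iB_j}$. It commutes with $e_j$ and maps $\I$ into $e_jMe_j$. By the finite case, $\nu(\sigma_j(x^*x'))$ belongs to $\mathcal Q_\lambda$.

Since $|s|\leq\frac\pi2|e^{is}-1|$ on $[-\pi,\pi]$, we have $B\hat p\in L^2$. Hence $B_j\hat p=\hat e_j(B\hat p)\hat e_j\to B\hat p$ in $L^2$. Also $B_j\to B$ strongly, with bounded norms. With $f(s)=(e^{is}-1)/s$, it follows that
\[
(e^{\pm iB_j}-1)\hat p=\pm f(\pm B_j)B_j\hat p\longrightarrow(e^{\pm iB}-1)\hat p\quad\text{in }L^2 .
\]
So $\sigma_j(y_1p)\to\sigma(y_1p)$ in $L^2$ for every $y$-letter $y_1$. For $x\in\A$, the sequence $\sigma_j(x)$ is bounded and converges strongly to $\sigma(x)$. The products $xy_1p$ span $\I p$, so $\sigma_j\to\sigma$ in $L^2$ on $\I p$.
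\end{proof}

\begin{proof}[Proof that (c) implies (a)]
\emph{Step 1: the form $\omega(x^*x')$ belongs to $\mathcal Q_\lambda$.}
It is the sum of the forms $\langle P_ix,P_ix'\rangle$, $i=0,1,2$. By Proposition \ref{prop:LK} and (E), the algebra $M$ is embeddable. Lemma \ref{lem:cut} therefore handles $i=2$.

For $i=0,1$ and $a\in\lambda$, the map $\eta_a(x)=P_i\big((x-\eps(x))p_a\big)$ is an $a$-cocycle. Lemma \ref{lem:dilation}, with $R=0$, provides admissible representations $\varrho_{a,h}$ on $\C\oplus H_i$.

If $i=1$, then $\varrho_{a,h}(p)$ is the projection of rank one onto $\C$. Lemma \ref{lem:cut} applies to $B(\C\oplus H_1)$ with its usual trace. So $\mathcal Q_\lambda$ contains the form
\[
\frac1h\sum_{a\in\lambda}\Tr\varrho_{a,h}(x^*x')=\langle P_1x,P_1x'\rangle+O(h).
\]
If $i=0$, the representations are finite-dimensional and $\varrho(\I)$ vanishes on $H_0$. For $x,x'\in\I p$, formula \eqref{eq:dilation} gives
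\[
\frac1h\sum_{a\in\lambda}\Tr\varrho_{a,h}(x^*x')=\langle P_0x,P_0x'\rangle+\langle P_0(x'^*p),P_0(x^*p)\rangle+o(1).
\]
Since $P_0(x^*p)=JP_0(px)=JP_0x$, the two scalar products are equal. Letting $h\to0$ completes Step 1.

\emph{Step 2: approximation of the generator.}
For a level $\lambda$ and an admissible finite-dimensional representation $\sigma$, put
\[
F^{\lambda,\sigma}(x)=\sum_{a\in\lambda}\theta_a^{-1}\Tr\sigma\big(p_a(x-\eps(x))p_a\big)\,p_a .
\]
Let $\mathcal C$ be the closed convex cone generated by all these maps. By Step 1, applied to each level, a sequence of elements of $\mathcal C$ converges to $L$ on $\I^2$.

Let $a\in\lambda$, and let $R$ be a skew-Hermitian matrix indexed by $a$. Let $\sigma_h$ be the one-dimensional representation with $\sigma_h(p_a)=1$ and $\sigma_h(u)=e^{hR}$. As $h\downarrow0$, the maps $\theta_aF^{\lambda,\sigma_h}/h$ converge to a map that vanishes on $\I^2$ and has drift $R$. We can thus change the drift of an element of $\mathcal C$ at will, without changing its restriction to $\I^2$. It follows that $L\in\mathcal C$.

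\emph{Step 3: the processes.}
Take first $\K=\C$ and a finite sum $F=\sum_jc_jF^{\lambda_j,\sigma_j}$ with $c_j>0$. For large $N$, embed the range of $\sigma_j(p_b)$ in $\C^{d_b}$ for each $b$, and extend $\sigma_j(u)$ by the identity to a matrix $V_j\in U(N)$. Then
\begin{equation}\label{eq:finiterank}
(\mu_{V_j}-\eps)_b(x)=d_b^{-1}\Tr\sigma_j\big(p_b(x-\eps(x))p_b\big).
\end{equation}
Write $a_j=a_{\lambda_j}$. Let $U_N$ be the compound Poisson process that is multiplied on the right by $\hat WV_j\hat W^*$ at rate $c_jd_{a_j}$, with an independent Haar element $W\in G_\sd$ at each jump. It is invariant, and
\[
L^{U_N}=\sum_jc_jd_{a_j}(\mu_{V_j}-\eps),\qquad \Gamma^{U_N}=\sum_jc_jd_{a_j}\,\alpha(V_j)^2 .
\]
The quantity \eqref{eq:finiterank} vanishes for $b$ below $\lambda_j$. The ratio $d_{a_j}/d_b$ tends to $\theta_b^{-1}$ for $b\in\lambda_j$, and to $0$ for $b$ above $\lambda_j$. Hence $L^{U_N}\to F$. For the same reasons $\alpha(V_j)=O(1/d_{a_j})$, so $\Gamma^{U_N}\to0$.

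For $\K=\mathbb H$, use the inclusion $\C\subset\mathbb H$. For $\K=\R$, use the inclusion $\C\subset M_2(\R)$, which sends unitary matrices to special orthogonal ones, and halve the rates. In both cases $L^{U_N}$ converges on words to the real part of $F$, while $L$ is real by assumption.

In all three cases, approximate $L$ by such sums $F$, letting the sum vary slowly enough with $N$. This yields processes with $L^{U_N}\to L$ and $\Gamma^{U_N}\to0$, and Theorem \ref{thm:criterion} gives (a).
\end{proof}

\subsection{The obstructions}
\begin{proof}[Proof that (b) implies (c)]
For rectangular matrices we have $d_a\tr_a(XX')=d_b\tr_b(X'X)$. Thus each $\varphi^L_t$ is balanced, and it is real if $\K\neq\C$. The same then holds for $L$.

Fix a colour $a$ and apply Proposition \ref{prop:LK} to its level. By (b) and a diagonal choice of $t\downarrow0$ and $N\to\infty$, the restriction of $\omega$ to $p_a\I p_a$ is a limit of forms $\nu_j\circ\sigma_j$. Here $\sigma_j$ is the evaluation of $p_a\A p_a$ in an algebra $M_j$ of bounded random complex matrices, and $\nu_j$ is a positive multiple of $\E\Tr$. Equip $p_a\A p_a$ with the $C^*$-seminorm given by the direct sum of $\sigma$ and all the $\sigma_j$. It is finite, since words are sent to contractions. Let $\mathcal J$ be the closure of $p_a\I p_a$ in the resulting $C^*$-algebra.

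Let $g\in p_a\I p_a$ be self-adjoint. For $z\in p_a\I p_a$ we have $zg\in\B^2\subset H_2$, so
\begin{equation}\label{eq:vague}
\nu_j\big(\sigma_j(gzg)\big)\longrightarrow\langle g,zg\rangle=\nu\big(\sigma(gzg)\big).
\end{equation}
The sequence $\nu_j(\sigma_j(g^2))$ is bounded, so the convergence to $\nu(\sigma(gzg))$ extends to all $z\in\mathcal J$. If $f$ is continuous and vanishes near $0$, then $f(g)\in g\mathcal Jg$. Hence $\nu_j\circ\sigma_j\to\nu\circ\sigma$ on $f(g)$ and on all the products
\begin{equation}\label{eq:products}
f(g)z_1f(g)\cdots z_mf(g),\qquad z_1,\dots,z_m\in p_a\A p_a .
\end{equation}
In particular, the spectral measures of the $\sigma_j(g)$ converge vaguely on $(0,\infty)$ to that of $\sigma(g)$. Their supports are uniformly bounded.

Choose $s>0$ that is not an atom of the limit. Let $e_j$ and $e$ be the spectral projections of $\sigma_j(g)$ and $\sigma(g)$ for $(s,\infty)$. Take $0\leq f\leq1$, equal to the indicator of $(s,\infty)$ outside a small interval around $s$. Then $\limsup_j\nu_j|e_j-f(\sigma_j(g))|$ and $\nu|e-f(\sigma(g))|$ are as small as we wish. By H\"older's inequality, the convergence on \eqref{eq:products} implies
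\[
\nu_j\big(e_j\sigma_j(z_1)e_j\cdots\sigma_j(z_m)e_j\big)\longrightarrow\nu\big(e\sigma(z_1)e\cdots\sigma(z_m)e\big).
\]
The elements $e\sigma(z)e$ generate the finite algebra $eMe$. If $e\neq0$, this algebra therefore embeds in a tracial ultraproduct of the finite type I algebras $e_jM_je_j$, and so it is embeddable.

As $g$ and $s$ vary, the projections $e$ have supremum $\sigma(p_a)$, because $\sigma(p_a\I p_a)$ is weakly dense in $\sigma(p_a)M\sigma(p_a)$. By (E) this corner is embeddable, and so is $\mathcal M_a(L)$. This completes the proof of Theorem \ref{thm:limits}.
\end{proof}

\subsection{Square blocks}
With one colour, a generator is balanced exactly when it is tracial, and it has a single jump algebra $\mathcal M(L)$. Recall that $L$ is Gaussian if $L(\I^3)=0$.

\begin{corollary}
A free L\'evy process on the unitary dual group $\mathcal O\langle n\rangle$ is the limit of the blocks of L\'evy processes on $U(nd)$, invariant or not, as $d\to\infty$, if and only if its generator $L$ is tracial and $\mathcal M(L)$ is embeddable. This holds for every tracial Gaussian generator. For each $n\geq2$, there is a free L\'evy process whose marginals $\varphi_t$ are all tracial and which is not such a limit.
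\end{corollary}

\begin{proof}
The equivalence is Theorem \ref{thm:limits}. If $L$ is Gaussian, then $\I$ acts by zero in the definition of $\mathcal M(L)$, so this algebra has dimension at most one.

By \cite{MIP}, some finite von Neumann algebra with separable predual is not embeddable. Embeddability passes to increasing unions, so there is such an algebra $M_0$ with finitely many self-adjoint generators $h_1,\dots,h_m$, where $m\geq2$. After affine changes, we may assume that their spectra are pairwise disjoint and contained in $(0,1)$. Then $M=M_m(M_0)$ is generated by two unitaries: $v_1=\diag(e^{ih_1},\dots,e^{ih_m})$ and the cyclic shift $v_2$.

Let $\tau$ be a faithful normal tracial state on $M$. Put $\sigma(u)=\diag(v_1,v_2,1,\dots,1)$ and $L=\tau\circ\sigma-\eps$. For $h\leq1$, the map $\eps+hL$ is a tracial state. Free products of traces are traces, so each $\varphi^L_t$ is tracial by Proposition \ref{prop:schoenberg}(1). The weak closure of $\sigma(\I)$ is an ideal of codimension at most one in $M$, hence equal to $M$. The Hilbert space defining the jump algebra is therefore $L^2(M,\tau)$, and $\mathcal M(L)=M$ is not embeddable.
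\end{proof}

For $n=1$ the jump algebra is commutative, and we recover the existence of a matricial approximation for every free unitary L\'evy process, proved in \cite{Ceb}.

\end{document}
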